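# Network Reinforcement Against Random Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a multigraph on $n$ vertices have costs and fail independently. We look for a cheapest set of edges that becomes disconnected with probability at most $\theta$, where $\theta$ is sufficiently small and $\theta\le n^{-c}$ for a fixed $c>0$. We give a randomized polynomial algorithm whose solution fails with probability at most $(1+o(1))\theta$. If the edges of positive cost have a common failure probability, or a bounded number of different ones, its cost is within a constant factor of the optimum. The constant depends on $c$ but not on the values of these probabilities. For arbitrary failure probabilities the factor is $O(\log\log\log(1/\theta))$. The main tool is a constant-factor rounding theorem for arbitrary demands on the $\alpha$-approximate minimum cuts of a graph, for every fixed $\alpha$. If two disjoint spanning trees must survive, some logarithmic factor is NP-hard to achieve.

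## 1. Introduction

Let $M=(E,r)$ be a matroid. The reinforcement problem asks for a cheapest supply of copies of its elements that contains $k$ disjoint bases. It was introduced for graphs in [Cunningham, 1985]. In [Barahona and Kerivin, 2002] it is solved for all matroids through the linear program

$$\min\ dx,\qquad x(S)\ge k\big(r(E)-r(E\setminus S)\big)\ \ (S\subseteq E),\qquad 0\le x\le u. \tag{1}$$

In a network, disjoint spanning trees are a means of staying connected when edges fail. Here we optimize for that goal directly.

Let $G=(V,E)$ be a loopless multigraph with $n$ vertices, in which every available copy of an edge is listed separately. Edge $e$ has a rational cost $d(e)\ge0$ and fails with rational probability $q(e)\in(0,1)$, independently of the others. An existing network is represented by edges of cost zero. For $F\subseteq E$, let $U(F)$ be the probability that the surviving edges of $F$ do not connect $V$. Given $\theta\ge U(E)$, the problem is

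$$\mathrm{OPT}=\min\{d(F): F\subseteq E,\ U(F)\le\theta\}. \tag{2}$$

Systems in series were treated in [Kettelle, 1962]. For general graphs there are exact methods without polynomial bounds, for instance [Jan et al., 1993]. Computing $U$ is #P-hard [Provan and Ball, 1983], but it can be approximated [Karger, 1999].

When the failure probabilities are equal and tiny, (2) contains the minimum cost $k$-edge-connected subgraph problem, which has a 2-approximation [Khuller and Vishkin, 1994]. With unequal probabilities it contains the capacitated version, for which logarithmic factors were obtained in [Chakrabarty et al., 2015] and [Bansal et al., 2025]. Adversarial failures in matroids are studied in [Bentert et al., 2025] and [Kundu et al., 2026].

Connectivity alone does not settle (2), because the number of cuts of each size also matters. Independent rounding over all relevant cuts loses a factor $\log n$. We know of no earlier sublogarithmic guarantee for (2) that is uniform in the failure probability.

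**Theorem 1.** *For every $c\in(0,1]$ there are constants $K,\varepsilon,\theta_0>0$ and a randomized algorithm with the following property. Let $\theta\le\min\{n^{-c},\theta_0\}$, and let $\ell\ge1$ bound the number of different failure probabilities among the edges of positive cost. In expected polynomial time the algorithm finds $F\subseteq E$ with*

$$U(F)\le(1+\theta^{\varepsilon})\,\theta,\qquad d(F)\le K\log\big(1+\min\{\ell,\ \ln\ln(1/\theta)\}\big)\,\mathrm{OPT}.$$

Edges of cost zero may have arbitrary failure probabilities. The degree of the polynomial depends on $c$. We do not obtain a constant factor for constant $\theta$, nor for unbounded $\ell$.

The main step is a rounding theorem. A cut of a connected weighted graph is *$\alpha$-approximate* if its weight is at most $\alpha$ times the minimum. We write $\delta(S)$ for the set of edges of $E$ with exactly one end in $S$.

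**Theorem 2.** *Fix an integer $\alpha\ge1$. Let $\mathcal C$ be a family of $\alpha$-approximate cuts of some weighted graph on $V$, which need not be related to $E$. Let $E_1,\dots,E_L\subseteq E$ and $y\in[0,1]^E$. In expected polynomial time one can find $F\subseteq E$ such that $d(F)\le K_\alpha\log(1+L)\,dy$ and*

$$|F\cap\delta(S)\cap E_i|\ \ge\ \lfloor y(\delta(S)\cap E_i)\rfloor\qquad(S\in\mathcal C,\ 1\le i\le L).$$

*Here $K_\alpha$ depends only on $\alpha$.*

The demands in Theorem 2 have no supermodularity, so uncrossing does not apply.

We borrow several ideas.

- Sampling followed by local repair is in the spirit of [Varadarajan, 2010] and [Chan et al., 2012].
- The accounting across scales in Section 2 is inspired by light spanners [Chechik and Wulff-Nilsen, 2018].
- Knapsack-cover inequalities come from [Carr et al., 2000], and were applied to near-minimum cuts in [Chakrabarty et al., 2015].
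- The separation of large and small capacities follows [Chakrabarty et al., 2010].
- Section 4 is close to [Harris and Srinivasan, 2018] and [Karger, 2020], where small cuts are shown to govern failures. We prove the form that we need.

Now we fix some notation. A cut is named by its side $S$ that avoids a fixed root vertex. For a vector $x$ we write $x(A)=\sum_{e\in A}x(e)$. We put $\lambda(e)=\ln(1/q(e))$ and $\Lambda=\ln(1/\theta)$.

By [Tutte, 1961] and [Nash-Williams, 1961], a weighted graph with minimum cut 2 dominates a convex combination of spanning trees. Averaging gives the following fact.

(T) *For every probability distribution on $\alpha$-approximate cuts, some spanning tree has at most $2\alpha$ edges in the cut in expectation.*

Section 2 proves an inequality for random cuts, and Section 3 derives Theorem 2 from it. Section 4 relates $U$ to small cuts. Section 5 gives the algorithm for (2), and Section 6 treats two spanning trees.

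## 2. A key inequality

Let $S$ be a random subset of $V$, and let $x\in\mathbb R_+^E$ satisfy $x(\delta(S))\le1$ always. Let $p(e)$ be the probability that $e\in\delta(S)$, and $p(e,f)$ the probability that $e,f\in\delta(S)$. Edges with $p(e)=0$ are ignored. Define

$$h(e)=\sum_f x(f)\,\frac{p(e,f)^2}{p(e)^2}.$$

This is the expected $x$-value shared by two independent cuts, each conditioned to contain $e$. Fix any tree on $V$, and let $\tau$ be the expected number of its edges that cross $S$.

**Lemma 3.** *There is an absolute constant $K_0\ge1$ such that, for $0<\eta\le1$,*

$$\sum_{e:\,h(e)\le\eta}x(e)p(e)\ \le\ K_0\sqrt\eta\,\tau .$$

*Proof.* Call $x(e)p(e)$ the *weight* of $e$. Split the edges with $h(e)\le\eta$ into ten groups according to $\lfloor\log_2p(e)\rfloor$ modulo 10. It suffices to bound the weight of one group. There are numbers $r_1,\dots,r_I$ with $r_{i+1}=1024\,r_i$ such that each edge of the group has $r_i\le p(e)<2r_i$ for some $i$. We call $i$ its *class*, and we assume that class $I$ is nonempty.

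We rebuild the tree so that many edges follow short paths in it. The remaining edges will lie near a space of small dimension.

*Trees of segments.* Write $S=S(\omega)$, where $\omega$ is uniform in $[0,1]$ and $S(\cdot)$ is piecewise constant. Identify a vertex $v$ with the set $\{\omega:v\in S(\omega)\}$. The distance between two subsets of $[0,1]$ is the measure of their symmetric difference. For $e=uv$ put $A_e=u\triangle v$. Then $|A_e|=p(e)$ and $|A_e\cap A_f|=p(e,f)$.

The *segment* from $a$ to $b$ is an interval of length $|a\triangle b|$ whose points correspond, in increasing order, to the elements of $a\triangle b$. The point corresponding to $\omega$ has *label* $\omega$ and *position* $a\triangle((a\triangle b)\cap[0,\omega])$.

We use metric trees made of segments, glued at points of equal position. In such a tree, almost every $\omega$ on which the positions of two points differ is a label on the path between them. In particular the distance between the positions is at most the length of the path. The given tree yields such a tree $T$, of length $\tau$, that contains every vertex.

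*Rebuilding the tree.* We maintain $T$ and a subtree called the *core*, initially all of $T$. Each vertex has a representative in the core, initially itself. Stage $i=1,\dots,I$ has three steps. Write $r=r_i$.

(i) *Prune.* Keep in the core only the points from which two paths of length $r/32$ leave, within the core, in different directions. The tree $T$ is unchanged.

The new core is a subtree, and it has positive length because an edge of class $I$ exists. Every deleted point is within $r/32$ of it. Move each representative to the nearest remaining point. The representative $v_i$ of $v$ then has position within $\sum_{j\le i}r_j/32\le r/16$ of $v$.

Let $b_i$ be the number of leaves of the new core. Each leaf has its own deleted path of length $r/32$ behind it. So this step deletes length at least $b_ir/32$.

(ii) *Divide.* The core consists of at most $2b_i$ maximal unbranched paths. Divide each into closed *pieces* of length $18r$, the last one possibly shorter. Declare the first and last piece of each path *dirty* and the other pieces *clean*. A piece is *safe* if it and its two neighbors are clean. Choose a uniformly random point in the middle third of every clean piece.

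(iii) *Exchange.* Suppose that an edge $uv$ of class $i$ has $u_i$ in a safe piece $\sigma$, while $v_i$ lies neither in $\sigma$ nor in a neighbor of $\sigma$. The current path from $u_i$ to $v_i$ runs through a whole neighbor $\sigma'$ of $\sigma$.

Add a segment from $u_i$ to $v_i$ to both $T$ and the core. Its length is at most $3r$. Sever $\sigma'$ at its random point, creating two leaves. Both $T$ and the core remain trees. Declare $\sigma'$ and all pieces containing $u_i$ or $v_i$ dirty; at most five pieces become dirty. Repeat while possible, and let $m_i$ be the number of exchanges.

After stage $I$ prune once more, with $r_{I+1}=1024\,r_I$.

Each exchange creates two pendant paths, of length between $6r_i$ and $12r_i$. A later exchange of that stage can attach a segment to at most one such path, since its end $u_i$ lies in a safe piece. Thus at least $m_i$ pendant paths remain, and the next pruning deletes them.

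Let $a\le3\sum m_ir_i$ be the total length added. The total length deleted is at least $6\sum m_ir_i\ge2a$ and at most $\tau+a$. Hence $a\le\tau$, the final tree $T$ has length at most $2\tau$, and

$$\sum_i(b_i+m_i)\,r_i=O(\tau). \tag{3}$$

Call an edge $uv$ of class $i$ *regular* if $u_i$ or $v_i$ lies in a safe piece at the end of stage $i$. The path from $u_i$ to $v_i$ then has length at most $36r_i$. The other edges are *irregular*.

*Irregular edges.* At the end of stage $i$, at most $3(4b_i+5m_i)$ pieces are not safe. So there are $D_i=O(b_i+m_i)$ positions such that both ends of every irregular edge of class $i$ are within $r_i/8$ of one of them. Let $\Pi$ be the orthogonal projection in $L^2[0,1]$ onto the span of their indicator functions.

For $e=uv$ put $\xi_e=1_u-1_v$. Then $\|\xi_e\|^2=p(e)$ and $|\langle\xi_e,\xi_f\rangle|\le p(e,f)$. If $e$ is irregular of class $i$, then $\xi_e$ is within $2\sqrt{r_i/8}$ of the span. Hence $\|\Pi\xi_e\|^2\ge p(e)/2$.

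Let $w_i$ be the weight of these edges, and let $Y=\sum x(e)\,\xi_e\otimes\xi_e$, summed over them. By Cauchy–Schwarz,

$$\frac{w_i^2}{4}\le(\operatorname{tr}\Pi Y)^2\le D_i\|Y\|_F^2\le D_i\sum_ex(e)p(e)^2h(e)\le2D_ir_i\eta\,w_i .$$

So $w_i\le8\eta D_ir_i$. By (3), the irregular edges have total weight $O(\eta\tau)$, whatever the random choices.

*Regular edges.* Given the outcome of the first $i$ stages, the path of a regular edge of class $i$ is severed later with probability at most $\sum_{j>i}36r_i/(6r_j)<1/2$. It therefore suffices to show, for every outcome, that the regular edges with intact paths have weight $w=O(\sqrt\eta\,\tau)$. From now on we consider only these edges.

Root the final tree $T$, and attach an unlabelled ray above the root. The path of an edge $e$ carries labels covering at least $7/8$ of $A_e$, and it is the union of two vertical paths. So there are a vertical path $Q_e$, of length at most $36p(e)$, and a set $P_e\subseteq Q_e$ of measure $p(e)/3$ whose points have distinct labels in $A_e$. It follows that

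$$|P_e\cap P_f|\le p(e,f),\qquad \sum_{f:\,z\in P_f}x(f)\le1\quad(z\in T). \tag{4}$$

Let $G_e$ be the set of points $z\in P_e$ such that, for every $0<s\le p(e)$, the set $P_e$ has density at least $1/500$ in the upward path of length $s$ from $z$.

Each point of $P_e\setminus G_e$ lies in an open interval in which $P_e$ has density below $1/500$. These intervals can be taken inside one vertical path of length $38p(e)$. A compact subset of $P_e\setminus G_e$ has a finite subcover using no point more than twice, so its measure is at most $76p(e)/500$. Hence $|G_e|\ge p(e)/6$.

Let $N_e$ consist of the edges $f$ with $p(f)\ge p(e)$ and $G_e\cap G_f\ne\emptyset$. Extend $Q_e$ upward by length $p(e)$. For each $f\in N_e$, the extended path contains measure at least $p(e)/500$ of $P_f$. Its length is at most $37p(e)$, so (4) gives $x(N_e)=O(1)$.

Put $\psi(z)=\sum_{e:\,z\in G_e}x(e)$. Then $\int\psi\ge w/6$, while

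$$\int\psi^2\le2\sum_ex(e)\sum_{f\in N_e}x(f)p(e,f)\le2\sum_ex(e)p(e)\sqrt{x(N_e)h(e)}=O(\sqrt\eta\,w).$$

Since $(\int\psi)^2\le2\tau\int\psi^2$, we get $w=O(\sqrt\eta\,\tau)$. □

The next lemma removes the probability distribution.

**Lemma 4.** *For every $\alpha$ there is $\kappa\in(0,1)$ with the following property. Let $\mathcal C$ be a family of $\alpha$-approximate cuts, and suppose that $x\ge0$ and $1/2\le x(\delta(S))\le1$ for all $S\in\mathcal C$. Then there are sets $N(e)\subseteq E$ with $x(N(e))\le1/\kappa$ such that, for every $S\in\mathcal C$,*

$$x\big(\{e\in\delta(S):\ x(\delta(S)\cap N(e))\ge\kappa\}\big)\ge\kappa .$$

*Proof.* Put $\eta=(8K_0\alpha)^{-2}$ and $\kappa=\eta/16$. Consider any distribution on $\mathcal C$. By (T) and Lemma 3, the edges with $h(e)\le\eta$ have weight at most $1/4$. The total weight is at least $1/2$, so $\sum x(e)p(e)h(e)\ge4\kappa$.

The numbers $a(e,f)=p(e,f)/p(e)$, taken as zero if $p(e)=0$, satisfy

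$$0\le a\le1,\qquad \sum_fx(f)a(e,f)\le1\quad(e\in E). \tag{5}$$

They give $\sum_{e,f\in\delta(S)}x(e)x(f)a(e,f)$ an expectation of at least $4\kappa$. By the minimax theorem, a single $a$ satisfying (5) makes this sum at least $4\kappa$ for every $S\in\mathcal C$.

Let $N(e)=\{f:a(e,f)\ge2\kappa\}$. Then $x(N(e))\le1/\kappa$ and

$$\sum_{e\in\delta(S)}x(e)\,x(\delta(S)\cap N(e))\ge2\kappa .$$

The edges with $x(\delta(S)\cap N(e))<\kappa$ contribute at most $\kappa$. Every other edge contributes at most $x(e)$. □

## 3. Covering near-minimum cuts

In this section constants may depend on $\alpha$.

We first note that the cuts of $\mathcal C$ have at most $2(2s+1)^{8\alpha}$ different intersections with any set of $s$ edges. To see this, choose one cut for each intersection, and apply (T) to the uniform distribution on them. At least half of these cuts cross the resulting tree at most $4\alpha$ times. They change sides at most $8\alpha$ times along a depth-first order of $V$. Restricting the order to the ends of the $s$ edges gives the bound.

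*Proof of Theorem 2.* Call the sets $R=\delta(S)\cap E_i$ *ranges*, and give $R$ the demand $\lfloor y(R)\rfloor$. For a set $F$ already bought, let

$$\mathrm{LP}(F)=\min\big\{dz:\ z\in[0,1]^{E\setminus F},\ \ z(R\setminus F)\ge\lfloor y(R)\rfloor-|R\cap F|\ \text{ for all }R\big\}.$$

Start with the edges of cost zero, so that $\mathrm{LP}(F)\le dy$. Let $\beta=K'\log(1+L)$ for a large constant $K'$, with $\beta\kappa\ge16$.

In one round we compute an optimal $z$ and buy every edge with $z(e)\ge1/\beta$. We then buy a sample $A$ containing each remaining edge independently with probability $\beta z(e)$. The expected expense is at most $\beta\,dz$. We claim that the expected new value of LP is at most $dz/8$.

Let $\bar z$ be $z$ with the coordinates at least $1/\beta$ replaced by zero. Just before sampling, the residual demand of $R$ is at most $\bar z(R)$.

Fix $i$ and $b\in\{1,2,4,\dots\}$, and consider the ranges $R=\delta(S)\cap E_i$ with $b\le\bar z(R)<2b$. Apply Lemma 4 to their cuts, with $x=\bar z/(2b)$ on $E_i$ and $x=0$ elsewhere. We may take each $N(e)$ inside the support of $x$. *Flag* an edge $e$ if one of these ranges has

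$$x(R\cap N(e))\ge\kappa\qquad\text{and}\qquad|A\cap R\cap N(e)|<2b .$$

We bound the probability of this event by double sampling, as in [Haussler and Welzl, 1987]. Put $\mu=2\beta\kappa b\ge32b$, and let $A'$ be an independent copy of $A$. If $R$ witnesses the flag, Chebyshev's inequality shows that $|A'\cap R\cap N(e)|\ge\mu/2$ with probability at least $1/2$.

Now condition on $A\cup A'$ and $A\cap A'$, and fix a possible intersection of $R\cap N(e)$ with $A\cup A'$. Both events can hold only if this intersection has at least $7\mu/16$ elements in $A\triangle A'$, fewer than a seventh of which lie in $A$. By Hoeffding's inequality this has probability at most $e^{-\mu/10}$.

The size of $(A\cup A')\cap N(e)$ is a sum of independent indicators with mean $O(\beta b)$. The expected number of possible intersections is thus $O((\beta b)^{8\alpha})$. So $e$ is flagged with probability

$$O\big((\beta b)^{8\alpha}e^{-\beta\kappa b/5}\big).$$

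For $K'$ large, the sum over all $i$ and $b$ is at most $\kappa/8$.

Let $z'=\bar z/\kappa$ on the edges flagged for some $(i,b)$, and $z'=0$ elsewhere. Then $z'\le1$ and $\mathbb E\,dz'\le dz/8$.

If a range $R$ is still unsatisfied, it contains fewer than $2b$ sampled edges, for its value of $b$. Hence all the edges that Lemma 4 supplies for $R$ are flagged, and $z'(R)\ge2b>\bar z(R)$. Since $z'\le1$, its restriction to the unsampled edges is feasible for the new program. This proves the claim. The sets $N(e)$ are used only in the analysis.

By Markov's inequality, with probability at least $1/2$ a round spends at most $4\beta\,dz$ and halves LP. Otherwise we undo it and try again. The total expense is at most $8\beta\,dy$. While a demand remains, LP is at least the smallest positive cost, so the number of rounds is polynomial. □

## 4. Failures and small cuts

Let $t\in\mathbb R_+^E$ have connected spanning support. Let each edge $e$ open at an independent exponential time of rate $t(e)$. If $t=\lambda$ on $F$ and $t=0$ elsewhere, the edges open at time 1 are distributed as the surviving edges of $F$.

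Let $X(s)$ be the number of components at time $s$ that avoid the root. Let $\rho(s)$ be the total rate of the edges joining different components. Put $\mu(s)=\mathbb EX(s)$, so that $\mu'=-\mathbb E\rho$. Write $U_t=\Pr[X(1)\ge1]$.

Fix $c$, and define $\eta$ and $J$ by

$$\sqrt{3\eta}\,(1+1/c)=1/4,\qquad J=\lceil2/\eta\rceil .$$

Throughout this section $\theta\le n^{-c}$.

**Lemma 5.** *For every $B$ there is $j=j(c,B)$ such that the following holds for $\theta$ small enough in terms of $c$ and $B$. If $U_t\le2\theta$, then $\Pr[X(1-\eta)>j]\le\theta^B$.*

*Proof.* For $m\ge2$ and $w>0$, call a state *loose* if $X\ge m$ and $\rho\le wX^2/(2m^2)$. Let $W$ count the ordered $m$-tuples of distinct non-root components with total rate at most $w$ between them.

Take disjoint sets $S_1,\dots,S_m$ with total rate $w'$ between them. The probability that all are components at time $s$ is $e^{sw'}$ times the product of the individual probabilities. Therefore

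$$\mathbb EW\le e^{sw}\mu(s)^m. \tag{6}$$

In a loose state, the rate between the members of a random tuple has mean at most $w/2$. So $W$ counts at least half of all tuples.

*First we show that $\mu(1+\eta)\le64\theta/\eta$.* Take $m=2$, $w=1$ and $1\le s\le2$. Loose states have $W\ge X^2/4$, so (6) gives $\mathbb E[X^2;\text{loose}]\le30\mu^2$. Since $\Pr[X\ge1]\le2\theta$, Cauchy–Schwarz gives $\mathbb E[X;\text{loose}]\le\mu/4$ for small $\theta$.

As long as $\mu\ge8\theta$, the states with $X=1$ also contribute at most $\mu/4$ to $\mu$. The other states contribute at least $\mu/2$, and they have $\rho\ge X^2/8$. Cauchy–Schwarz now gives $-\mu'\ge\mu^2/(64\theta)$. Integrating $(1/\mu)'$ over $[1,1+\eta]$ proves the bound.

*Next we show that $\mu(1-2\eta)\le\sqrt\theta$.* Put $s_1=1+\eta$. A component at time $s<s_1$ whose boundary has rate $D$ is still a component at time $s_1$ with probability $e^{-(s_1-s)D}$. The boundary rates sum to at most $2\rho$. By Jensen's inequality,

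$$\mu(s_1)\ge\mu(s)\exp\big(2(s_1-s)\mu'(s)/\mu(s)\big).$$

So $y(s)=\ln(\mu(s)/\mu(s_1))$ satisfies $y+2(s_1-s)y'\le0$. This says that $y(s)/\sqrt{s_1-s}$ is nonincreasing. With $\sigma=\sqrt{3\eta}$ we get $y(1-2\eta)\le\sigma y(0)$, and hence

$$\mu(1-2\eta)\le\mu(s_1)^{1-\sigma}n^{\sigma}\le(64/\eta)\,\theta^{3/4}\le\sqrt\theta .$$

*Finally* take $w=\Lambda$, $j\ge m$ and $1-2\eta\le s\le1-\eta$. By (6), the state is loose with probability at most $\theta^{m/2-1}$. The function $g(s)=\mathbb E\max\{X(s)-j,0\}$ satisfies

$$-g'=\mathbb E[\rho;\,X>j]\ge\frac{\Lambda j}{2m^2}\big(g-n\theta^{m/2-1}\big).$$

Thus $g(1-\eta)\le n\theta^{m/2-1}+n\theta^{\eta j/(2m^2)}$. Since $n\le\theta^{-1/c}$, it remains to choose first $m$ and then $j$ large enough. □

For a family $\mathcal C$ of cuts put $Z(t)=\sum_{S\in\mathcal C}e^{-t(\delta(S))}$. A cut *fails* if none of its edges is open at time 1. So $Z(t)$ is the expected number of failed cuts in $\mathcal C$.

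**Lemma 6.** *Let $|\mathcal C|\le n^p$, and let $\theta$ be small enough in terms of $c$ and $p$.*

(a) *If $U_t\le\theta$, then $Z(t)\le\theta+\theta^{1+\eta/3}$.*

(b) *If $Z(t)\le\theta+2\theta^{1+\eta/3}$, and $t(\delta(S))>J\Lambda$ for every cut outside $\mathcal C$, then $U_t\le\theta+\theta^{1+\eta/4}$.*

*Proof.* Take $j$ from Lemma 5 with $B=2+p/c$. Call the partition into components at time $1-\eta$ *small* if $X(1-\eta)\le j$.

(a) Condition on a small partition with at least two parts. Let $\nu$ be the least rate of a cut that splits none of its parts. Then $\nu\ge\Lambda$, because $U_t\le\theta$. The conditional probability of $X(1)\ge1$ is at least $e^{-\eta\nu}$.

If $X(1)\ge2$, the parts can be arranged in three nonempty groups between which no edge opens. The rate between three such groups is at least $3\nu/2$. So the conditional probability of $X(1)\ge2$ is at most $3^{j+1}\theta^{\eta/2}$ times that of $X(1)\ge1$.

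Exactly one cut fails when $X(1)=1$, and at most $2^j$ cuts fail after a small partition. Hence

$$Z(t)\le\theta+2^j3^{j+1}\theta^{1+\eta/2}+n^p\theta^B\le\theta+\theta^{1+\eta/3}.$$

(b) Suppose the conclusion is false. Multiply $t$ by a number larger than 1 so that $U_t=\theta+\theta^{1+\eta/4}\le2\theta$. The hypotheses still hold, and Lemma 5 applies.

After a small partition, at most $2^j$ cuts can still fail. Each one outside $\mathcal C$ does so with probability at most $\theta^{\eta J}\le\theta^2$. Thus $U_t\le Z(t)+2^j\theta^2+\theta^B$, a contradiction for small $\theta$. □

## 5. Reinforcement

We now prove Theorem 1. Let $F^*$ be an optimal solution of (2). For an edge set $F$, write $Z(F)$ for $Z(t)$ with $t=\lambda$ on $F$ and $t=0$ elsewhere.

Logarithms and exponentials are evaluated to polynomially many bits. This changes failure probabilities by factors $1+O(\theta^2)$. The gap between the exponents $\eta/3$ and $\eta/4$ absorbs such errors, and we ignore them.

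We begin by using (1) to isolate a polynomial number of cuts.

**Lemma 7.** *In polynomial time one can find $F_0$ with $d(F_0)\le4\,\mathrm{OPT}$ and $\lambda(F_0\cap\delta(S))\ge\Lambda/4$ for every cut.*

*Proof.* Consider (1) for the graphic matroid, with $k=\Lambda/2$, bounds $u(e)=\min\{\lambda(e),\Lambda\}$, and unit costs $d(e)/u(e)$.

Every cut has $\lambda(F^*\cap\delta(S))\ge\Lambda$, and hence $u(F^*\cap\delta(S))\ge2k$. Summing over the parts of a partition shows that the vector equal to $u$ on $F^*$, and zero elsewhere, is feasible. So the optimum of (1) is at most OPT.

The program is solved by the greedy algorithm, as in [Barahona and Kerivin, 2002]. It scans the edges by increasing unit cost and maintains $x(T)\le kr(T)$ for all $T\subseteq E$. It raises $x(e)$ until $x(e)=u(e)$ or $e$ lies in a *tight* set, one with $x(T)=kr(T)$. At the end $E$ is tight.

Let $F_0=\{e:x(e)\ge u(e)/4\}$. Its cost is at most $4\,\mathrm{OPT}$.

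Fix a cut, and consider the first step after which some tight set $T$ meets $\delta(S)$. Since $r(T\setminus\delta(S))\le r(T)-1$, we have $x(T\cap\delta(S))\ge k$. Edges of $T\cap\delta(S)$ scanned earlier are at their upper bounds, and those scanned later get zero. So at most one edge of $T\cap\delta(S)$ with positive value is missing from $F_0$, and that value is below $\Lambda/4$. □

Add all edges of cost zero to $F_0$, and let

$$\mathcal C=\{S:\ \lambda(F_0\cap\delta(S))\le J\Lambda\}.$$

These cuts are $4J$-approximate in $(V,F_0)$ with weights $\lambda$. There are at most $n^p$ of them, for some $p=p(c)$ [Karger and Stein, 1996]. They can be listed in polynomial time [Vazirani and Yannakakis, 1992]. By Lemma 6(a),

$$Z(F^*)\le\theta_1:=\theta+\theta^{1+\eta/3}.$$

By Lemma 6(b), it suffices to find a cheap $F\supseteq F_0$ with $Z(F)\le\theta_1+\theta^2$. Then $F$ satisfies Theorem 1 with $\varepsilon=\eta/4$.

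*The relaxation.* Guess a budget $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Let $E'$ consist of the edges outside $F_0$ of cost at most $B$. Put $D^*=\lceil2\Lambda+p\ln n\rceil=O(\Lambda)$.

For $A\subseteq E'$ and $S\in\mathcal C$, write

$$R_S=(\delta(S)\cap E')\setminus A,\qquad a_S=\exp\big(-\lambda(\delta(S)\cap(F_0\cup A))\big).$$

For $x\in[0,1]^{E'}$ and $D=1,\dots,D^*$ define

$$k_S^D(x)=\sum_{e\in R_S}x(e)\min\{1,\lambda(e)/D\},$$

$$g_S^D(x)=e^{-D}\big(1-k_S^D(x)\big),\qquad g_S^0(x)=1-\sum_{e\in R_S}x(e)(1-q(e)).$$

If $x$ is a 0-1 vector, each of these functions $g$ is at most $\exp(-\sum_{e\in R_S}\lambda(e)x(e))$. For $g_S^0$ this is the union bound. For $g_S^D$ it holds because $k_S^D(x)<1$ forces the sum in the exponent to be below $D$.

Hence the incidence vector of $F^*\cap E'$ satisfies

$$dx\le B,\qquad\sum_{S\in\mathcal C}a_S\,g_S(x)\le\theta_1, \tag{7}$$

for every $A$ and every choice of $g_S\in\{0,g_S^0,\dots,g_S^{D^*}\}$.

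Given $x$, we test only one such choice. Take $A=\{e:x(e)\ge1/60\}$. Let $D_S$ be the least $D\le D^*$ with $k_S^D(x)\le1/2$, or $D^*+1$ if there is none. Take

$$g_S=g_S^0\ \text{ if }D_S=1,\qquad g_S=g_S^{D_S}\ \text{ if }2\le D_S\le D^*,\qquad g_S=0\ \text{ otherwise}.$$

A violated test gives a separating hyperplane. The system (7) is feasible, so the ellipsoid method finds in polynomial time an $x$ that passes its own test. Fix this $x$, and note that $d(A)\le60B$.

*Cuts with $D_S\ge2$.* Put $y=60x$ on $E'\setminus A$, so that $y\le1$. We use Theorem 2 on $E'\setminus A$ in two ways.

- Apply it separately to each nonempty class $\{e:2^i\le\lambda(e)<2^{i+1}\}$, $i\in\mathbb Z$, with $L=1$. The classes are disjoint, so the total cost is $O(B)$.
- Apply it once with the sets $\{e:\lambda(e)\ge2^i\}$, where $1\le2^i\le6D^*$. The number $L$ of distinct nonempty sets is at most $\ell$, and is also $O(\log\Lambda)$.

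Let $F_1$ be the union of the results. Its cost is $O(\log(1+\min\{\ell,\ln\Lambda\}))\,B$. We claim that

$$\lambda(F_1\cap R_S)\ge3(D_S-1). \tag{8}$$

Put $D=D_S-1$, and let $b$ be the power of two with $3D\le b<6D$. Since $k_S^D(x)>1/2$,

$$\sum_{e\in R_S}y(e)\min\{1,\lambda(e)/b\}\ge5 .$$

If the edges of $R_S$ with $\lambda(e)\ge b$ have $y$-value at least 1, then $F_1$ contains one of them, and (8) holds.

Otherwise the remaining edges have $\sum y(e)\lambda(e)\ge4b$. Let $y_i$ be the $y$-value of class $i$ in $R_S$. Then

$$\lambda(F_1\cap R_S)\ge\sum_{2^i<b}2^i\lfloor y_i\rfloor\ge2b-\sum_{2^i<b}2^i=b,$$

which again gives (8).

For $2\le D_S\le D^*$, (8) implies

$$e^{-\lambda(F_1\cap R_S)}\le e^{-D_S-1}\le e^{-D_S}/2\le g_S(x).$$

The cuts with $D_S=D^*+1$ contribute at most $n^pe^{-3D^*}\le\theta^2$ in total to $Z(F_1)$.

*Cuts with $D_S=1$.* For $z\in[0,1]^{E'\setminus A}$ put

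$$\Phi(z)=\sum_{S:\,D_S=1}a_S\prod_{e\in R_S}\big(1-z(e)(1-q(e))\big).$$

For these cuts $v=\sum_{e\in R_S}x(e)(1-q(e))\le k_S^1(x)\le1/2$, and so $e^{-2v}\le1-v$. Therefore

$$\Phi(2x)\le\sum_{S:\,D_S=1}a_S\,g_S(x).$$

The function $\Phi$ is nonincreasing and affine in each variable, and its mixed second derivatives are nonnegative. It is thus concave along any line that raises one coordinate and lowers another at constant cost.

Starting from $2x$, move along such lines without increasing $\Phi$ until at most one coordinate is fractional. This is pipage rounding [Ageev and Sviridenko, 2004]. Round the last coordinate up. We obtain a set $F_2$ with $d(F_2)\le3B$ whose incidence vector has $\Phi$-value at most $\Phi(2x)$.

Let $F=F_0\cup A\cup F_1\cup F_2$. Adding the contributions of all cuts and using (7), we get $Z(F)\le\theta_1+\theta^2$. The cost of $F$ is as stated in Theorem 1.

We summarize the procedure.

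**Algorithm R**

- **Step 0.** Solve (1) to obtain $F_0$, add the edges of cost zero, and list $\mathcal C$.
- **Step 1.** For each candidate budget $B$, search by the ellipsoid method for an $x$ that passes its test in (7).
- **Step 2.** For each $x$ found, compute $A$, $F_1$ and $F_2$.
- **Step 3.** Return the cheapest of the sets $F_0\cup A\cup F_1\cup F_2$.

The candidate budgets are 0 and the numbers $2^id_{\min}\le2d(E)$, $i\ge0$, where $d_{\min}$ is the least positive cost. Every set considered in Step 3 meets the bound on $U$, and the correct budget gives the bound on cost. Each step takes expected polynomial time. This proves Theorem 1. □

## 6. Two disjoint spanning trees

Problem (1) is polynomial for every $k$. Under random failures the case $k=2$ behaves differently from the case $k=1$.

**Proposition 8.** *Fix $c>0$, and say that a set fails if its surviving edges do not contain two disjoint spanning trees. For some constant $c'>0$, it is NP-hard to find a set that fails with probability at most $2\theta$ and costs at most $c'\log n$ times the optimum for $\theta$. This holds even if $\theta\le n^{-c}$ and $\ell=1$.*

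*Proof.* We reduce from set cover, which is NP-hard to approximate within a logarithmic factor [Dinur and Steurer, 2014]. Create a root $o$ and a vertex $a_i$ for each element $i$. For each set $C=\{i_1,\dots,i_s\}$ create vertices $v_{C,1},\dots,v_{C,s}$, and put $v_{C,0}=o$.

The edges of cost zero form two spanning trees.

- $T_1$ consists of the edges $oa_i$ and the paths $v_{C,0}v_{C,1}\cdots v_{C,s}$.
- $T_2$ consists of the edges $v_{C,h}a_{i_h}$ and a second edge $b_i=oa_i$ for each $i$.

For each set $C$ add an edge $e_C=ov_{C,s}$ of cost one. Let $N$ be the number of edges, $q=N^{-\lceil c\rceil-3}$ and $\theta=N^2q^2$. The edges $b_i$ and $e_C$ fail with probability $q$, and all others with probability $q^2$.

Suppose that $e_C$ is bought, $i=i_h\in C$, and only $b_i$ fails. Move $v_{C,h-1}v_{C,h}$ from $T_1$ to $T_2$, and put $e_C$ in $T_1$. This restores two spanning trees. So a cover, together with the free edges, fails with probability at most $Nq^2+\binom N2q^2\le\theta$.

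Now suppose that $i$ is uncovered and $b_i$ fails. Let $W$ consist of $a_i$ and, for each set $C$ with $i_h=i$, the vertices $v_{C,h},\dots,v_{C,s}$. At most $2|W|-1$ surviving edges meet $W$, while two spanning trees need $2|W|$. So the failure probability is at least $q>2\theta$. □

## References

[Ageev and Sviridenko, 2004] Ageev, A. A. and Sviridenko, M. I. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328.

[Bansal et al., 2025] Bansal, I., Cheriyan, J., Khanna, S., and Simmons, M. Improved approximation algorithms for capacitated network design and flexible graph connectivity. In *Proc. ICALP*.

[Barahona and Kerivin, 2002] Barahona, F. and Kerivin, H. Matroid reinforcement. IBM Research Report RC22634.

[Bentert et al., 2025] Bentert, M., Fomin, F. V., Golovach, P. A., and Morelle, L. Fault-tolerant matroid bases. arXiv:2506.22010.

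[Carr et al., 2000] Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*.

[Chakrabarty et al., 2010] Chakrabarty, D., Grant, E., and Könemann, J. On column-restricted and priority covering integer programs. In *Proc. IPCO*.

[Chakrabarty et al., 2015] Chakrabarty, D., Chekuri, C., Khanna, S., and Korula, N. Approximability of capacitated network design. *Algorithmica*, 72:493–514.

[Chan et al., 2012] Chan, T. M., Grant, E., Könemann, J., and Sharpe, M. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proc. SODA*.

[Chechik and Wulff-Nilsen, 2018] Chechik, S. and Wulff-Nilsen, C. Near-optimal light spanners. *ACM Trans. Algorithms*, 14(3).

[Cunningham, 1985] Cunningham, W. H. Optimal attack and reinforcement of a network. *J. ACM*, 32:549–561.

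[Dinur and Steurer, 2014] Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *Proc. STOC*.

[Harris and Srinivasan, 2018] Harris, D. G. and Srinivasan, A. Improved bounds and algorithms for graph cuts and network reliability. *Random Structures Algorithms*, 52:74–135.

[Haussler and Welzl, 1987] Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151.

[Jan et al., 1993] Jan, R.-H., Hwang, F.-J., and Chen, S.-T. Topological optimization of a communication network subject to a reliability constraint. *IEEE Trans. Reliability*, 42:63–70.

[Karger, 1999] Karger, D. R. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM J. Comput.*, 29:492–514.

[Karger, 2020] Karger, D. R. A phase transition and a quadratic time unbiased estimator for network reliability. In *Proc. STOC*.

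[Karger and Stein, 1996] Karger, D. R. and Stein, C. A new approach to the minimum cut problem. *J. ACM*, 43:601–640.

[Kettelle, 1962] Kettelle, J. D. Least-cost allocations of reliability investment. *Oper. Res.*, 10:249–265.

[Khuller and Vishkin, 1994] Khuller, S. and Vishkin, U. Biconnectivity approximations and graph carvings. *J. ACM*, 41:214–235.

[Kundu et al., 2026] Kundu, M., Nandi, S., and Saurabh, S. When elements fail: weighted fault-tolerant matroid bases. arXiv:2611.16333.

[Nash-Williams, 1961] Nash-Williams, C. St. J. A. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450.

[Provan and Ball, 1983] Provan, J. S. and Ball, M. O. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 12:777–788.

[Tutte, 1961] Tutte, W. T. On the problem of decomposing a graph into n connected factors. *J. London Math. Soc.*, 36:221–230.

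[Varadarajan, 2010] Varadarajan, K. Weighted geometric set cover via quasi-uniform sampling. In *Proc. STOC*.

[Vazirani and Yannakakis, 1992] Vazirani, V. V. and Yannakakis, M. Suboptimal cuts: their enumeration, weight and number. In *Proc. ICALP*.
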